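# A Kantorovich theorem for the three-step Newton-like method under a shifted center condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-step Newton-like method of Karaca and Yildirim keeps $F'(x_0)$ fixed and uses the step lengths $\beta,\alpha,1$. We replace the center-Lipschitz hypothesis of their semi-local theorem by
$$\|F'(x_0)^{-1}F'(x)-cI\|\le c-1+\ell\|x-x_0\|.$$
This condition weakens as $c\ge1$ grows, and it allows the solution to repel the modified Newton iteration. Assuming $c\max\{\alpha,\beta\}\le1$, we prove a convergence criterion in Banach spaces that contains theirs at $c=1$. Under the same assumption, Kantorovich's condition $\ell\|F'(x_0)^{-1}F(x_0)\|\le\frac12$ guarantees convergence in Hilbert spaces if and only if $c\le(1+\alpha+\beta)/(1+\alpha^2+\beta^2)$. For $\alpha,\beta\in(0,1)$ and any $c>1$, it does not guarantee convergence in the maximum norm. We also prove a local theorem in Hilbert spaces under a single center condition.

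*Mathematics Subject Classification:* 47H10, 49M15, 65J15.

*Key words:* Newton-like method, semi-local convergence, Kantorovich condition, relaxation.

## 1 Introduction

In what follows, $X$ and $Y$ are real Banach spaces and $C\subseteq X$ is open and convex. The closed and open balls of center $x$ and radius $r$ are $B_r[x]$ and $B_r(x)$. We consider the equation
$$F(x)=0, \tag{1}$$
where $F:C\to Y$ is Fréchet differentiable. When $F'(x_0)$ has a bounded inverse, we put $G=[F'(x_0)]^{-1}F$. The modified Newton method for (1) is
$$x_{n+1}=x_n-G(x_n). \tag{2}$$

Sahu, Singh and Singh [13] inserted one damped step before each step of (2), and related schemes were studied by Karakaya et al. [11]. Karaca and Yildirim [10] inserted two damped steps:
$$z_n=x_n-\beta G(x_n),\qquad y_n=z_n-\alpha G(z_n),\qquad x_{n+1}=y_n-G(y_n). \tag{3}$$
We allow $0\le\alpha\le1$ and $0<\beta\le1$. Then $\alpha=0$ gives the method of [13], and $\alpha=\beta=1$ gives three steps of (2).

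The semi-local theorem [10, Theorem 2] assumes that $\alpha,\beta\in(0,1)$ and
$$\|G(x_0)\|\le k,\qquad \|[F'(x_0)]^{-1}\|\le l,\qquad \|F'(x)-F'(x_0)\|\le L_0\|x-x_0\|,\qquad klL_0<\tfrac12. \tag{4}$$
It gives convergence with the factor $\lambda=\delta(1-\alpha(1-\delta))(1-\beta(1-\delta))$, where $\delta=1-\sqrt{1-2klL_0}$. For (2), the endpoint $klL_0=\frac12$ and general center majorants are known; see Kantorovich and Akilov [9], Argyros [2] and Dubin [6]. In these results $I-G$ is nonexpansive on the ball containing the iterates. They therefore do not show whether the damped steps of (3) allow any further equations to be solved.

The purpose of this paper is to show that they do, and to measure the gain. Our hypothesis is that, for some $k,\ell>0$ and $c\ge1$,
$$\|G(x_0)\|\le k,\qquad \|G'(x)-cI\|\le c-1+\ell\|x-x_0\|. \tag{5}$$
Condition (4) implies (5) with $c=1$ and $\ell=lL_0$. By the triangle inequality, (5) becomes weaker as $c$ increases. On the real line, with $x_0=0$, it reads
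$$1-\ell|x|\le G'(x)\le 2c-1+\ell|x|.$$
Put
$$\gamma=k\ell,\qquad c^*=\frac{1+\alpha+\beta}{1+\alpha^2+\beta^2}.$$
We prove the following.

- In Banach spaces, (3) converges under an explicit bound on $\gamma$, provided $c\max\{\alpha,\beta\}\le1$. For $c=1$ the bound is $\gamma\le\frac12$ (Theorem 1).
- In Hilbert spaces, $\gamma\le\frac12$ still suffices when $c\le c^*$ and $c\max\{\alpha,\beta\}\le1$. This is our main result (Theorem 2).
- The bound $c^*$ cannot be raised. Moreover, for $\alpha,\beta\in(0,1)$, Theorem 2 fails in Banach spaces for every $c>1$ (Theorem 3).
- In Hilbert spaces, local convergence holds without one of the two center conditions of [10, Theorem 4] (Theorem 4).

Under (5) with $\gamma\le\frac12$, the existence of a solution and the convergence of the fully damped iteration $x\mapsto x-G(x)/c$ are known [6, 9]. The difficulty with (3) is its last step, which is over-relaxed when $c>1$. The idea that short steps can pay for a long one occurs in the work of Grimmer [7] and of Altschuler and Parrilo [1] on convex minimization. It also occurs in the random super relaxations of Combettes and Madariaga [4]. Here $F$ need not be a gradient and the steps are deterministic. Also, (5) gives nonexpansiveness of $I-G/c$ only on a ball, so we must prove that the long step stays in that ball.

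We shall use the following notation and lemmas. Write (3) as
$$u_{j+1}=u_j-\tau_jG(u_j),\qquad (u_{3n},u_{3n+1},u_{3n+2})=(x_n,z_n,y_n),\qquad (\tau_{3n},\tau_{3n+1},\tau_{3n+2})=(\beta,\alpha,1).$$
Put $S=I-G/c$ and $f(t)=k-t+\ell t^2/2$. When $\gamma\le\frac12$, the smaller zero $r$ of $f$ satisfies $r\le2k\le1/\ell$.

**Lemma 1** ([5, (8.5.1)]). *If $T$ is Fréchet differentiable on the segment $[x,y]$ and $\|T'(x+s(y-x))\|\le\psi(s)$ with $\psi$ continuous, then $\|Ty-Tx\|\le\|y-x\|\int_0^1\psi(s)\,ds$.*

Condition (5) gives, for $\tau\ge0$,
$$\|I-\tau G'(x)\|\le 1-\tau+\tau\ell\|x-x_0\|+2(c\tau-1)_+. \tag{6}$$
Suppose that (5) holds on $[u_j,u_{j+1}]$, and let $\epsilon_j=2(c\tau_j-1)_+$. Lemma 1, applied to $I-\tau_jG$, yields
$$\|G(u_{j+1})\|\le\Big(1+\epsilon_j-\tau_j+\tfrac{\tau_j\ell}{2}\big(\|u_j-x_0\|+\|u_{j+1}-x_0\|\big)\Big)\|G(u_j)\|. \tag{7}$$
In particular, a step inside $B_{1/\ell}[x_0]$ with $c\tau_j\le1$ does not increase the residual. This is the familiar property of Krasnosel'skii–Mann steps [8].

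**Lemma 2** (cf. [6, 9]). *Let $\gamma\le\frac12$ and $r\le R\le1/\ell$, and let (5) hold on $B_R[x_0]\subseteq C$. Then (1) has exactly one solution $x^*$ in $B_R[x_0]$, and $\|x^*-x_0\|\le r$.*

*Proof.* Let $\varphi(t)=t+f(t)/c$. Then $\|Sx_0-x_0\|\le\varphi(0)$ and $\|S'(x)\|\le\varphi'(\|x-x_0\|)$. The iterates $\rho_n=\varphi^n(0)$ increase to $r$. By Lemma 1 and induction, $\|S^{n+1}x_0-S^nx_0\|\le\rho_{n+1}-\rho_n$. So $S^nx_0$ converges to a solution $x^*\in B_r[x_0]$.

If $y\in B_R[x_0]$ is a solution and $d=\|y-x_0\|$, then $d\le\varphi(d)$, whence $d\le r$. Induction now gives $\|y-S^nx_0\|\le r-\rho_n$, so $y=x^*$. ∎

## 2 Main results

We begin with Banach spaces. Define $t_0=0$, $s_0=k$ and
$$t_{j+1}=t_j+\tau_js_j,\qquad s_{j+1}=\Big(1+\epsilon_j-\tau_j+\tfrac{\tau_j\ell}{2}(t_j+t_{j+1})\Big)s_j. \tag{8}$$

**Theorem 1.** *Suppose that*
$$c\max\{\alpha,\beta\}\le1,\qquad \eta:=\frac{2(c-1)}{1+\alpha+\beta}<1,\qquad \gamma\le\tfrac12(1-\eta)^2.$$
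*Let $R$ be the smaller zero of $f(t)+\eta t$, and let (5) hold on $B_R[x_0]\subseteq C$. Then:*

(i) *The iterates of (3) stay in $B_R[x_0]$ and converge to the unique solution $x^*$ of (1) in this ball.*

(ii) *The sequence $t_j$ increases to a limit $t_\infty\le R$. With $m_n=1-\ell(t_{3n+2}+r)/2$,*
$$\|x_n-x^*\|\le t_\infty-t_{3n},\qquad \|x_{n+1}-x^*\|\le(2c-1-m_n)(1-\alpha m_n)(1-\beta m_n)\|x_n-x^*\|.$$

*Proof.* (i) We have $r\le R\le1/\ell$ and $s_j\ge0$. Also $\epsilon_j=2(c-1)$ for $j\equiv2\pmod 3$, and $\epsilon_j=0$ otherwise. By (8),
$$s_{j+1}-s_j=f(t_{j+1})-f(t_j)+\epsilon_js_j.$$

Suppose that $t_0,\dots,t_j\le R$. Whenever $3n+3\le j$, (8) gives $s_{3n}\ge s_{3n+1}\ge s_{3n+2}$, and hence $t_{3n+3}-t_{3n}\ge(1+\alpha+\beta)s_{3n+2}$. Therefore
$$s_j=f(t_j)+2(c-1)\sum_{3n+3\le j}s_{3n+2}\le f(t_j)+\eta t_j .$$
It follows that $t_{j+1}\le t_j+s_j\le k+\eta t_j+\ell t_j^2/2\le R$. So $t_j$ increases to some $t_\infty\le R$, and $s_{3n+2}\to0$.

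By (7) and induction, $\|G(u_j)\|\le s_j$ and $\|u_{j+1}-u_j\|\le t_{j+1}-t_j$. Thus $u_j$ converges in $B_R[x_0]$ to a solution, which is unique by Lemma 2.

(ii) The first estimate follows from $\|u_{j+1}-u_j\|\le t_{j+1}-t_j$. For $j\le3n+2$, the mean of $\|x-x_0\|$ over $[u_j,x^*]$ is at most $(t_{3n+2}+r)/2$. So (6) and Lemma 1 give
$$\|u_{j+1}-x^*\|\le(1+\epsilon_j-\tau_jm_n)\|u_j-x^*\|.$$
We multiply these inequalities for $j=3n,3n+1,3n+2$. ∎

**Remark 1.** Under (4) we may take $c=1$ and $\ell=lL_0$. Then $R=r$ and $m_n>1-\delta$, so the factor in (ii) is strictly smaller than $\lambda$. Thus Theorem 1 contains [10, Theorem 2]. In this case the proof is Kantorovich's classical majorization.

In Hilbert spaces the loss $(1-\eta)^2$ can be removed. Put
$$w(\tau)=\tau\Big(\frac1c-\tau\Big),\qquad W=-w(1)=1-\frac1c.$$
Then
$$c\le c^*\iff w(\alpha)+w(\beta)\ge W. \tag{9}$$
Since $w\le1/(4c^2)$, (9) implies $2c(c-1)\le1$. Hence $c^*\le(1+\sqrt3)/2<7/5$. For any point $p$ of a Hilbert space we have the standard identity
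$$\|x-\tau G(x)-p\|^2=(1-c\tau)\|x-p\|^2+c\tau\|Sx-p\|^2-w(\tau)\|G(x)\|^2. \tag{10}$$
The next lemma provides a ball to which the long step returns.

**Lemma 3.** *Let $X$ be a Hilbert space and $1\le c\le7/5$. Suppose that $\|G(0)\|=\frac12$ and $\|G'(x)-cI\|\le c-1+\|x\|$ on $B_1[0]$. Put*
$$e=-2G(0),\qquad \theta=\frac1{4c},\qquad H(x)=(1-\theta)^2-\|x-\theta e\|^2 .$$
*Then, for $\|x\|\le1$ and $0\le\tau\le1$,*
$$H(x-\tau G(x))\ge\min\{H(x),\,W\|G(x)\|^2\}+w(\tau)\|G(x)\|^2 . \tag{11}$$

*Proof.* Let $g=\|G(x)\|$ and $\Gamma=(1-c)H(x)+cH(Sx)$. By (10),
$$H(x-\tau G(x))=(1-\tau)H(x)+\tau\Gamma+w(\tau)g^2 .$$
If $H(Sx)\ge H(x)$, then $\Gamma\ge H(x)$ and (11) follows. So we assume $H(Sx)<H(x)$, and it suffices to prove $\Gamma\ge Wg^2$.

Put
$$d=\|x\|,\qquad s=1-d,\qquad \rho=\frac{(c-1)d+d^2/2}{c},\qquad D=\rho+2\theta=d+\frac{s^2}{2c},\qquad M=\rho+d .$$
Since $S(0)=2\theta e$, Lemma 1 gives $\|Sx-2\theta e\|\le\rho$. Let
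$$v=De-Sx,\qquad v'=de-x,\qquad \xi=\langle e,v\rangle,\qquad \xi'=\langle e,v'\rangle .$$
Then $\|\rho e-v\|\le\rho$ and $\|de-v'\|=d$. Hence $\xi,\xi'\ge0$ and
$$\|v\|^2\le2\rho\xi,\qquad \|v'\|^2=2d\xi' .$$
Expanding the squares, we obtain
$$H(x)=H(de)-2\theta\xi',\qquad H(Sx)\ge H(De)+2\theta\xi,\qquad H(de)-H(De)=2\theta s^2M . \tag{12}$$
The assumption $H(Sx)<H(x)$ therefore forces $\xi+\xi'<s^2M$.

Now $G(x)=c(x-Sx)=c(v-v')-\frac{s^2}{2}e$. By the Cauchy–Schwarz inequality,
$$g\le\frac{s^2}2+c\sqrt{2M(\xi+\xi')}\le\frac{s^2}2+Q,\qquad Q=\sqrt2\,cMs .$$
Since $cM=(2c-1)d+d^2/2\le2.3\,d$, we have $Q\le\frac{10}3sd$. Using $W\le\frac27$ and $sd\le\frac14$, we get
$$W\Big(g^2-\frac{s^4}4\Big)\le WQ(Q+s^2)\le\frac5{21}\,s\Big(\frac{10}3d+s\Big)\le s\Big(d+\frac s2\Big)=\frac{1-d^2}2 . \tag{13}$$

On the other hand, let $b=(1-c)d+cD=(1+d^2)/2$. From (12) and $c\ge1$,
$$\Gamma\ge(1-c)H(de)+cH(De)=H(be)+\frac{Ws^4}4 .$$
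Since $b\ge\frac12\ge2\theta$,
$$H(be)=(1-b)(1+b-2\theta)\ge1-b=\frac{1-d^2}2 .$$
Together with (13), this gives $\Gamma\ge Wg^2$. ∎

**Theorem 2.** *Let $X$ be a Hilbert space and let (5) hold on $B_{2k}[x_0]\subseteq C$. Suppose that*
$$\gamma\le\tfrac12,\qquad c\le c^*,\qquad c\max\{\alpha,\beta\}\le1 .$$
*Then:*

(i) *The iterates of (3) stay in $B_{2k}[x_0]$ and converge strongly to the unique solution $x^*$ of (1) in this ball.*

(ii) *For all $n\ge0$,*
$$\|x_{n+1}-x^*\|^2\le\Big(1-\beta(1-4\gamma^2)-\frac{\beta\ell^2}6\|x_n-x^*\|^2\Big)\|x_n-x^*\|^2 . \tag{14}$$
*In particular, the convergence is linear if $\gamma<\frac12$. In all cases $\|x_n-x^*\|\le\ell^{-1}\sqrt{6/(\beta n)}$ for $n\ge1$.*

*Proof.* Lemma 2 gives $x^*$ and its uniqueness. Put $g_j=\|G(u_j)\|$. We may assume $g_0>0$. Note that $w(\alpha),w(\beta)\ge0$.

We first locate the iterates. Replace $G$ temporarily by $x\mapsto G(x_0+2g_0x)/(2g_0)$. This rescales the iteration and, because $2g_0\ell\le1$, puts us in the setting of Lemma 3. The set $\{H\ge0\}$ is contained in $B_1[0]$ and contains $u_0=0$.

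Suppose that $H(u_j)\ge0$, where $j=3n$. By (11), and then by (7),
$$H(u_{j+1})\ge w(\beta)g_j^2\ge0,\qquad g_{j+1}\le g_j .$$
Applying (11) again, with (9) and then (7), we get
$$H(u_{j+2})\ge\big(\min\{w(\beta),W\}+w(\alpha)\big)g_{j+1}^2\ge Wg_{j+1}^2,\qquad g_{j+2}\le g_{j+1}.$$
A third application of (11) gives
$$H(u_{j+3})\ge Wg_{j+2}^2+w(1)g_{j+2}^2=0 .$$
By induction, and after returning to the original variables, all $u_j$ lie in $B_{2k}[x_0]$ and
$$g_{3n}\ge g_{3n+1}\ge g_{3n+2}. \tag{15}$$

We now estimate $E_j=\|u_j-x^*\|^2$. Let $m$ be the mean of $\ell\|x-x_0\|$ over $[u_j,x^*]$. The mean of $\|x-x_0\|^2$ over this segment equals
$$\tfrac12\big(\|u_j-x_0\|^2+\|x^*-x_0\|^2\big)-\tfrac16E_j\le4k^2-\tfrac16E_j .$$
Hence $m^2\le1-\sigma_j$, where $\sigma_j=1-4\gamma^2+\ell^2E_j/6\ge0$. By Lemma 1 and the convexity of the square,
$$\|Su_j-x^*\|^2\le\Big(1-\frac1c+\frac mc\Big)^2E_j\le\Big(1-\frac1c+\frac{m^2}c\Big)E_j\le\Big(1-\frac{\sigma_j}c\Big)E_j .$$
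So (10) gives
$$E_{j+1}\le E_j-\tau_j\sigma_jE_j-w(\tau_j)g_j^2 .$$
Add these inequalities for $j=3n,3n+1,3n+2$. By (15) and (9),
$$w(\beta)g_{3n}^2+w(\alpha)g_{3n+1}^2-Wg_{3n+2}^2\ge0 .$$
Thus $E_{3n+3}\le(1-\beta\sigma_{3n})E_{3n}$, which is (14).

As long as the errors are nonzero, (14) implies $1/E_{3n+3}\ge1/E_{3n}+\beta\ell^2/6$. This gives the last estimate of (ii) and completes the proof of (i). ∎

The constant $\frac12$ is optimal, since the scalar function $-f$ satisfies (5) for every $c\ge1$ and has no zero when $\gamma>\frac12$. We next show that the bound $c^*$ is optimal and that the inner product is needed. For the second claim we construct a contraction whose relaxed iteration cycles. Realizing a prescribed orbit by Lipschitz extension in a sup-norm space is a device also used by Bravo and Cominetti [3].

**Lemma 4.** *Let $(\nu_j)_{j\in\mathbb Z}$ be $3$-periodic, with $\nu_0,\nu_1\in(0,1)$ and $\nu_2\in(1,2)$. For some $m$ there are a bounded smooth map $\Psi:\mathbb R^m\to\mathbb R^m$, with $\sup\|\Psi'\|<1$ in the maximum norm, and a periodic sequence $(a_j)$ such that*
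$$a_{j+1}=a_j+\nu_j(\Psi(a_j)-a_j),\qquad a_0=0\ne a_3 .$$

*Proof.* Let $N\ge9$ be a multiple of $3$. Let $Z$ be the space of real functions on $\mathbb Z/N\mathbb Z$ modulo constants, with the norm
$$\|h\|=\tfrac12\sum_{p,q}\nu_p\nu_q|h(p)-h(q)| .$$
Write $\mathbf 1_p$ for the indicator of the class of $p$. Put $\Pi_{i,j}=\prod_{i\le p<j}(1-\nu_p)$ and $\omega=\max|1-\nu_p|<1$. Define
$$b_0=0,\qquad b_{j+1}=b_j+\mathbf 1_j,\qquad v_j=\sum_{p<j}\Pi_{p+1,j}\mathbf 1_p,\qquad a_j=b_j-v_j ,$$
where the sum runs over all integers $p<j$. These sequences are $N$-periodic in $Z$. Since $v_{j+1}=(1-\nu_j)v_j+\mathbf 1_j$, we have $a_{j+1}=a_j+\nu_j(b_j-a_j)$. Also $\sum_p\nu_pv_j(p)=1$, by telescoping.

We claim that, for large $N$,
$$\|b_j-b_i\|<\|a_j-a_i\|\qquad\text{whenever } i\not\equiv j\pmod N. \tag{16}$$
We may assume $i<j\le i+N/2$. Let $\mathcal I$ be the set of classes of $i,\dots,j-1$, and let $\mathcal J$ be its complement. Put $A=\sum_{\mathcal I}\nu_p$ and $B=\sum_{\mathcal J}\nu_p$, so that $B\ge\frac N2\min\nu_p$. Then
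$$b_j-b_i=\mathbf 1_{\mathcal I},\qquad \|b_j-b_i\|=AB,\qquad a_j-a_i=\mathbf 1_{\mathcal I}+h,\qquad h=v_i-v_j .$$
Moreover,
$$\sum_p\nu_ph(p)=0,\qquad \sum_p\nu_p|h(p)|^{1/2}\le K:=\frac4{1-\sqrt\omega}.$$

We bound $\|\mathbf 1_{\mathcal I}+h\|$ from below. For $p\in\mathcal I$ and $q\in\mathcal J$ we drop the absolute value. For $p,q$ in the same set we use $|h(p)-h(q)|\ge|h(p)|+|h(q)|-2|h(p)h(q)|^{1/2}$. Since $\sum_{\mathcal I}\nu h=-\sum_{\mathcal J}\nu h$, this gives
$$\|a_j-a_i\|\ge AB+A\sum_{\mathcal I}\nu(|h|+h)+B\sum_{\mathcal J}\nu(|h|-h)-K^2 . \tag{17}$$

Choose $p\in\{i-4,i-3,i-2\}$ with $p+1\equiv2\pmod3$. Then $p<i<j\le p+N$, so $p\in\mathcal J$. The product $\Pi_{p+1,i}$ has at most three factors, exactly one of which is negative. Therefore
$$h(p)=\frac{\Pi_{p+1,i}(1-\Pi_{i,j})}{1-\Pi_{0,N}}\le-\tfrac12|\Pi_{0,3}|(1-\omega)<0 .$$
This bound does not depend on $i$, $j$ or $N$. Hence (17) gives (16) for large $N$.

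Fix such an $N$. Norming functionals of the finitely many nonzero vectors $a_j-a_i$ define a linear map of norm at most one from $Z$ into some $\mathbb R^m$ with the maximum norm. This map preserves (16) and the recursion. We pass to the images and translate both sequences so that $a_0=0$.

For small $\varrho>0$, the map equal to $b_j$ on $B_\varrho[a_j]$ has Lipschitz constant less than one. Extend each coordinate to $\mathbb R^m$ with the same constant by McShane's theorem [12], and truncate it to make it bounded. Convolution with a mollifier supported in $B_\varrho(0)$ gives $\Psi$ with $\Psi(a_j)=b_j$. Finally, $a_3\ne a_0$ by (16). ∎

**Theorem 3.** *In each of the following cases there is a smooth map $F:X\to X$ that satisfies (5) on all of $X$ with $\gamma<\frac12$, and for which the sequence $x_n$ in (3) does not converge to a solution:*

(i) *$c>c^*$, and $X$ is the Euclidean space $\mathbb R^3$;*

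(ii) *$c>1$, $\alpha,\beta\in(0,1)$, and $X$ is a suitable finite-dimensional space with the maximum norm.*

*Proof.* Both examples have the same form. For $\rho\in(0,1)$, let $\kappa=\rho-\rho^2/2<\frac12$. In this proof we put
$$t_0=0,\qquad t_{j+1}=t_j+\tau_j(\kappa-t_j+t_j^2/2),$$
so that $t_j$ increases to $\rho$. Let $X=\mathbb R\times Z$ carry the Euclidean or the maximum norm. Suppose that $U:X\to Z$ is smooth and that

(a) $\|\partial_zU(t,z)\|\le(c-1+|t|)/c$, and $\partial_zU(0,0)=(1-1/c)I$;

(b) $\partial_tU$ is bounded and vanishes for $t\le t_1/2$.

By (b), $\|\partial_tU\|\le K|t|$ for some $K$. For $\varepsilon>0$, take $x_0=0$ and
$$F(t,z)=\big(t-t^2/2-\kappa,\ cz-c\varepsilon\,U(t,z/\varepsilon)\big).$$
Then $F'(0)=I$. The two diagonal blocks of $F'-cI$ have norm at most $c-1+|t|$, and its only other nonzero block has norm at most $cK\varepsilon|t|$. So (5) holds with
$$\ell=1+cK\varepsilon,\qquad k=\kappa+c\varepsilon\|U(0,0)\| ,$$
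and $\gamma<\frac12$ for small $\varepsilon$. The iterates are $u_j=(t_j,\varepsilon\zeta_j)$, where
$$\zeta_0=0,\qquad \zeta_{j+1}=\zeta_j+c\tau_j\big(U(t_j,\zeta_j)-\zeta_j\big).$$

(i) Let $P(\mu)=(1-\mu)(1-\alpha\mu)(1-\beta\mu)$. For $\mu=c-ce^{i\vartheta}$ we have $|1-\tau\mu|^2=1-w(\tau)|\mu|^2$, and so
$$|P(\mu)|^2=1+\big(W-w(\alpha)-w(\beta)\big)|\mu|^2+O(|\mu|^4).$$
By (9), this exceeds $1$ for some small $\vartheta\in(0,\pi)$. Fix $\rho<1$ so close to $1$ that $|P(\mu_\rho)|>1$, where $\mu_\rho=c-(c-1+\rho)e^{i\vartheta}$.

Take $Z=\mathbb C=\mathbb R^2$ and $\phi(z)=z/\sqrt{1+|z|^2}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ for $t\le t_1/2$ and to $0$ for $t\ge t_1$. The map
$$U(t,z)=\chi(t)\Big(1+\frac{c-1}{c}\,\phi(z)\Big)+(1-\chi(t))\,\frac{c-1+t}{c}\,e^{i\vartheta}\phi(z)$$
satisfies (a) and (b). We have $\zeta_1=c\beta\neq0$ and, for $j\ge1$,
$$\zeta_{j+1}=\Big(1-c\tau_j+\frac{\tau_j(c-1+t_j)e^{i\vartheta}}{\sqrt{1+|\zeta_j|^2}}\Big)\zeta_j .$$
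The factor is nonreal when $\tau_j>0$, and it equals $1$ when $\tau_j=0$. Thus $\zeta_j\ne0$ for all $j\ge1$.

The only zero of $F$ with first coordinate $\rho$ is $(\rho,0)$. If $x_n$ converged to it, then $\zeta_j\to0$ and $|\zeta_{3n+3}/\zeta_{3n}|\to|P(\mu_\rho)|>1$, which is impossible.

(ii) Since (5) weakens as $c$ grows, we may assume $c<2$ and $c\max\{\alpha,\beta\}<1$. Apply Lemma 4 with $\nu_j=c\tau_j$, and take $Z=\mathbb R^m$. Choose $\frac12\le t'<t''<\rho<1$ with $(c-1+t')/c\ge\sup\|\Psi'\|$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ for $t\le t'$ and to $0$ for $t\ge t''$. Put
$$U(t,z)=\chi(t)\,\frac{c-1}{c}\arctan z+(1-\chi(t))\Psi(z)+V(t),$$
where $\arctan$ acts on each coordinate.

The numbers $t_j$ are distinct, and only finitely many are smaller than $t''$. We can therefore choose a smooth $V$, constant for $t\le t_1/2$ and zero for $t\ge t''$, such that $U(t_j,a_j)=\Psi(a_j)$ for every $j\ge0$. Then (a) and (b) hold, and $\zeta_j=a_j$. So $x_n=(t_{3n},\varepsilon a_{3n})$ does not converge. ∎

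**Remark 2.** If $\alpha\ge\beta$, the inequality $c^*\max\{\alpha,\beta\}\le1$ is equivalent to $\alpha(1+\beta)\le1+\beta^2$, and symmetrically if $\beta\ge\alpha$. It holds when $\alpha=\beta$, when $\alpha=0$, and when $\alpha,\beta\le2\sqrt2-2$. For all these parameters, Theorems 2 and 3 show that $c^*$ is the exact threshold in Hilbert spaces. Optimizing over the parameters gives the following values.

| Method | Largest admissible $c$ | Attained at |
|---|---|---|
| modified Newton method (2) | $1$ | no parameters |
| two-step method [13] | $(1+\sqrt2)/2$ | $\beta=\sqrt2-1$ |
| three-step method (3) | $(1+\sqrt3)/2$ | $\alpha=\beta=(\sqrt3-1)/2$ |

When $c^*\max\{\alpha,\beta\}>1$, we only show that the threshold lies between $1/\max\{\alpha,\beta\}$ and $c^*$. By Theorem 3(ii), for $\alpha,\beta\in(0,1)$ and $c>1$ the bound on $\gamma$ in Theorem 1 cannot be raised to $\frac12$. We do not claim that this bound is optimal.

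We conclude with local convergence. Let $x^*$ be a solution at which $F'(x^*)$ has a bounded inverse, and suppose that
$$\|[F'(x^*)]^{-1}(F'(x)-F'(x^*))\|\le L_2\|x-x^*\|\qquad\text{on } B_{1/L_2}(x^*)\subseteq C. \tag{18}$$
The local theorem [10, Theorem 4] also requires $\|[F'(x^*)]^{-1}(F'(x)-F'(x_0))\|\le L_1\|x-x_0\|$, and it gives the radius $2/(2L_2+3L_1)$.

**Theorem 4.** *Let $X$ be a Hilbert space and let (18) hold. Suppose that $a=L_2\|x_0-x^*\|$ satisfies $a^2<1-\max\{\alpha,\beta\}$. Define*
$$\kappa_\tau(t)=\Big[(1-\tau)\Big(1+\frac{\tau t^2}{4(1-\tau-a^2)}\Big)\Big]^{1/2},\qquad q_1=\kappa_\beta(a),\quad q_2=\kappa_\alpha(q_1a),\quad q_3=\frac{a(2+q_1q_2)}{2(1-a)} .$$

(i) *If $q_1,q_2\le1$ and $q=q_1q_2q_3<1$, then (3) is well defined and $\|x_n-x^*\|\le q^n\|x_0-x^*\|$.*

(ii) *For $\alpha=\beta=\frac12$, this holds with $q<0.97$ whenever $\|x_0-x^*\|\le0.56/L_2$.*

*Proof.* (i) The operator $A=[F'(x^*)]^{-1}F'(x_0)$ satisfies $\|A-I\|\le a<1$, so $F'(x_0)$ is invertible. Let $h=x-x^*$ with $L_2\|h\|\le t\le a$, and put $p=G(x)$. By (18) and Lemma 1, $\|Ap-h\|\le\frac t2\|h\|$. Hence
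$$\|p-h\|\le a\|p\|+\tfrac t2\|h\| . \tag{19}$$

If $\tau<1-a^2$, then (19) and the Cauchy–Schwarz inequality give
$$\|p-h\|^2\le(1-\tau)\|p\|^2+\frac{(1-\tau)t^2}{4(1-\tau-a^2)}\|h\|^2 .$$
Therefore
$$\|h-\tau p\|^2=(1-\tau)\|h\|^2+\tau\|p-h\|^2-\tau(1-\tau)\|p\|^2\le\kappa_\tau(t)^2\|h\|^2 .$$
For the undamped step, (19) gives $\|h-p\|\le\frac{a+t/2}{1-a}\|h\|$.

Suppose that $L_2\|x_n-x^*\|\le a$. Applying these bounds with $t=a$, $q_1a$ and $q_1q_2a$ in turn, we obtain $\|x_{n+1}-x^*\|\le q\|x_n-x^*\|$. The claim follows by induction.

(ii) The numbers $q_i$ increase with $a$. At $a=0.56$ we have $q_1<0.778$, $q_2<0.751$ and $q_3<1.645$, so $q<0.97$. ∎

**Remark 3.** The radius in (ii) exceeds that of [10] whenever $L_1\ge0.53L_2$. For $L_1=L_2=L$ it is $0.56/L$ instead of $0.4/L$. No radius larger than $0.5/L$ is possible for (2). Indeed, for $F(x)=x+x^2/2$ and $-1<x_0<-\frac12$, the solution $0$ is a repelling fixed point of $I-G$. We do not claim that $0.56$ is optimal.

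## 3 Numerical examples

In both examples $\alpha=\beta=\frac12$, so that $c^*=\frac43$. The first is a critical case of Theorem 2.

**Example 1.** Let $X=\mathbb R$, $x_0=0$ and $F(x)=p(x)-\frac12(1-x)^2$, where
$$p(x)=\begin{cases}0,&x\le0.69,\\ 50(x-0.69)^2,&0.69\le x\le0.71,\\ 2(x-0.7),&x\ge0.71.\end{cases}$$
Then $F'(0)=1$ and $1-|x|\le F'(x)\le\frac53+|x|$. So (5) holds with $c=\frac43$, $k=\frac12$ and $\ell=1$. By Theorem 2, (3) converges to $x^*=3-\sqrt{5.2}=0.719649\ldots$

Condition (4) fails, since $F'(0.71)=2.29$ forces $klL_0>0.9$. Moreover $F'(x^*)=\sqrt{5.2}>2$, so $x^*$ repels the iteration (2). The table compares the two methods at equal cost.

| Evaluations of $F$ | Method (2) | Method (3) |
|---|---|---|
| 3 | 0.6953 | 0.5763 |
| 6 | 0.7398 | 0.7159 |
| 9 | 0.6938 | 0.7197 |
| 12 | 0.7400 | 0.7196 |
| 15 | 0.6938 | 0.7196 |

The second example applies Theorem 1 in an infinite-dimensional space.

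**Example 2.** On $X=C[0,1]$ with the maximum norm, let
$$F(x)(s)=x(s)+\tfrac32\big(x(s)-\arctan x(s)\big)+\frac1{256}\int_0^1K(s,t)\,x(t)^2\,dt-b(s),$$
where $K$ and $b$ are continuous, $|K|\le1$ and $\|b\|\le4$. For $x_0=0$ we have $F'(0)=I$ and
$$\|F'(x)-\tfrac74I\|\le\tfrac34+\tfrac1{128}\|x\| .$$
Thus (5) holds with $c=\frac74$, $k=4$ and $\ell=\frac1{128}$. Here $\eta=\frac34$ and $\gamma=\frac1{32}=\frac12(1-\eta)^2$, so (3) converges by Theorem 1.

Now take $K\equiv1$ and $b\equiv4$. Evaluating $F'$ at $x\equiv1$ shows that $klL_0\ge3$ in (4), so the theorem of [10] does not apply. The solution is a constant greater than $2$, and the spectrum of $F'(x^*)$ lies in $[2.2,\infty)$. So this solution also repels the iteration (2).

## References

[1] Altschuler, J. M. and Parrilo, P. A., *Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule*, Journal of the ACM, **72** (2025).

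[2] Argyros, I. K., *Convergence and Applications of Newton-Type Iterations*, Springer, New York, 2008.

[3] Bravo, M. and Cominetti, R., *Sharp convergence rates for averaged nonexpansive maps*, Israel Journal of Mathematics, **227** (2018), 163–188.

[4] Combettes, P. L. and Madariaga, J. I., *A geometric framework for stochastic iterations*, arXiv:2504.02761.

[5] Dieudonné, J., *Foundations of Modern Analysis*, Academic Press, New York, 1960.

[6] Dubin, A., *Generalized Kantorovich-type theorem for the fixed slope iterations*, arXiv:1503.06543.

[7] Grimmer, B., *Provably faster gradient descent via long steps*, SIAM Journal on Optimization, **34** (2024), 2588–2608.

[8] Ishikawa, S., *Fixed points and iteration of a nonexpansive mapping in a Banach space*, Proceedings of the American Mathematical Society, **59** (1976), 65–71.

[9] Kantorovich, L. V. and Akilov, G. P., *Functional Analysis*, Pergamon Press, Oxford, 1982.

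[10] Karaca, N. and Yildirim, I., *A convergence analysis of three-step Newton-like method under weak conditions in Banach spaces*, Bulletin of the Transilvania University of Braşov, Series III, **10(59)** (2017), no. 2, 63–76.

[11] Karakaya, V., Doğan, K., Atalan, Y. and Bouzara, N. E. H., *The local and semilocal convergence analysis of new Newton-like iteration methods*, Turkish Journal of Mathematics, **42** (2018), 735–751.

[12] McShane, E. J., *Extension of range of functions*, Bulletin of the American Mathematical Society, **40** (1934), 837–842.

[13] Sahu, D. R., Singh, K. K. and Singh, V. K., *Some Newton-like methods with sharper error estimates for solving operator equations in Banach spaces*, Fixed Point Theory and Applications (2012), 1–20.
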